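# Seedless Semantic Security for Linear Codes on Symmetric Channels, with Lattice and PAM Applications to Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular wiretap schemes place a randomly seeded hash in front of an error correcting code (ECC). We give two explicit bijections of $\mathbb F_p^l$ that do this job without a seed for large classes of linear codes and channels. They run in deterministic polynomial time, use a single codeword, and are chosen without knowledge of the code.

For every linear code on every symmetric eavesdropper channel, with or without memory, the first bijection is nearly as good as the best bijective preprocessor tailored to that code and channel. On a memoryless symmetric channel of capacity $C_E$, it turns rate $R$ into any semantically secure rate below $R-C_E$.

The second bijection tolerates asymmetry. We describe an eavesdropper by an information rate $I_B$ and an asymmetry rate $I_A$, and prove that a rate loss of $\max(I_B,2I_A)$ suffices. Moderate asymmetry therefore costs nothing. This gives the rate $R-C_E$ for every nested lattice Gaussian code with quotient $\mathbb F_p^l$ and a flat coarse lattice, provided the eavesdropper's mean SNR is at least 2.1 dB (AWGN) or 6.1 dB (Rayleigh fading). It also covers binary linear codes that use a sufficiently large Gray-labeled PAM constellation evenly. In all of these rate results the leakage vanishes exponentially. The optimal rate for arbitrary asymmetric channels remains open.

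## I. Introduction

A modular wiretap scheme adds security to a communication system while leaving its encoder and decoder alone. Kubischta, Pavlicek, and Karmakar [1] present such a scheme as a converter. It takes an ECC of rate $R$ and returns a semantically secure code of rate $R-\xi$, where $\xi$ depends on the eavesdropper's channel. This paper asks when the converter can be one fixed, explicit function.

### A. Background - Seeds

The converter of [1] draws a hash function at random, and the receiver must learn the seed that names it. The usual remedy is to transmit the seed separately and reuse it over many codewords [2], [3]. The rate loss then disappears only as the number of codewords grows. The argument also requires the lower layers to keep the seed and the data in separate transmissions.

No fixed converter can serve all ECCs. An encoder that knows the converter can compute a message symbol and append $\sqrt n$ copies of it to the codeword. If the converter is linear, this modification preserves linearity of the code. The natural goal is therefore a fixed *nonlinear* converter for all *linear* codes.

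### B. Background - Gaussian and Fading Channels

On a symmetric channel, translating a set of codewords does not change how well it hides a message. Power-constrained Gaussian channels lack this property once the constellation is large. Semantic security concerns the worst message, so a proof must control the worst translate. Seeded schemes avoid the problem by making the translate random. Controlling it without a seed is our main task.

### C. Related Work

Bellare, Tessaro, and Vardy [2] proved semantic security of seeded hashing with linear codes on symmetric channels. Seeded schemes for general codes and channels appear in [1], [3]–[5], and the analysis of Wiese and Boche [5] is spectral.

The closest seedless result is that of Cheraghchi, Didier, and Shokrollahi [6]. Their invertible affine extractors may be followed by any linear code, but the eavesdropper observes noiseless linear functions of the codeword. On Gaussian and fading channels, [7]–[9] obtain semantic security from specially designed lattices. Our contribution is that one explicit map works for every code in the stated class. We do not determine any new secrecy capacity.

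Our tools come from pseudorandomness.

- The first construction uses the small bias of dual BCH codes. Its analysis is a smoothed form of the masking lemma of Dodis and Smith [10].
- The second derives a seed from the source itself, as in Gabizon, Raz, and Shaltiel [11], and treats the input as a sumset source [12].
- It also uses the condenser of [13] as linearized by Cheraghchi [14], a dual universal hash in the style of [15], and Karatsuba's method for bilinear sums [16].
- Passing from most translates to all translates by adding two sets is a familiar idea in covering problems.

### D. Summary of Results

Theorems 1 and 2 bound the leakage of the two bijections, and Theorem 3 converts the bounds into rates. The applications are as follows.

- *Symmetric channels.* Theorem 4 gives nearly matching upper and lower bounds for every linear code.
- *Lattice codes.* Theorem 5 gives $\xi=C_E$, the loss in [1], for flat nested lattice codes. It requires the eavesdropper's SNR $S$ to satisfy a mild moment condition and $2\mathbb E\log S\ge \mathbb E\log(1+S)$.
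- *PAM.* For balanced binary codes and sufficiently large $2^w$-PAM, Theorem 6 gives a loss that exceeds the eavesdropper's mutual information by an amount doubly exponentially small in $w$. At high power this approaches the secrecy capacity of degraded fading channels, under average error probability.

### E. Outline

Section II gives definitions, Section III the scheme, and Section IV its security. Sections V and VI contain the applications. Most proofs are in the appendices.

## II. Preliminaries

### A. Notation and Conventions

A prime $p$ is fixed throughout, and all logarithms and entropies are to base $p$. We identify $\mathbb F_p^j$ with $\mathbb F_{p^j}$, and write $[x]_j$ for the first $j$ coordinates of $x$. Total variation distance is $\mathrm{TV}$ and min-entropy is $H_\infty$. For a nonnegative function $\alpha$ on a finite set, $|\alpha|$ is its total mass.

*Efficient* means deterministic polynomial time. For fixed $p$, the fields and irreducible polynomials used below can be constructed efficiently [17].

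### B. Error Correcting Codes

An ECC maps a pseudo-message $u\in\mathbb F_p^l$ to $n$ channel inputs, possibly at random. A scheme of ECCs has rate $R_{\mathcal C}=\lim l/n\in(0,\infty)$.

An ECC is **affine** if it is an injective map $u\mapsto Gu+x_0\in(\mathbb F_p^w)^n$. Bit interleavers and fixed scramblers preserve this form. An affine scheme is **balanced** if, for every $\eta>0$, only an exponentially small fraction of codewords have an empirical symbol distribution farther than $\eta$ from uniform.

We write $F$ for the **block channel** from $u$ to everything Eve observes, denoted $Z$. This includes her channel state information.

### C. Wiretap Codes

A **preprocessor** is a bijection $\phi:\mathbb F_p^k\times\mathbb F_p^b\to\mathbb F_p^l$, where $k,b\ge1$ and $k+b=l$. Let $f(u)$ be the first component of $\phi^{-1}(u)$.

Let $P_m$ be the law of $Z$ when the input is uniform on $f^{-1}(m)$, and let $\bar P$ be the average of the $P_m$. Define
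$$\Delta=\max_m \mathrm{TV}(P_m,\bar P).$$
Following [1], a scheme is **exceptionally semantically secure** if $\max_{P_M}I(M\wedge Z)$ vanishes exponentially in $n$. It suffices to bound $\Delta$.

**Lemma 1.** $\max_{P_M}I(M\wedge Z)\le (k+2)\Delta$.

*Proof.* The density $g=dP_m/d\bar P$ is at most $p^k$. On $[0,p^k]$ we have $g\log g\le(k+\log e)(g-1)^+$. Hence $D(P_m\|\bar P)\le(k+2)\Delta$, and $I(M\wedge Z)\le\max_mD(P_m\|\bar P)$. ∎

### D. Splittings

A **splitting** of $F$ with imbalance $\gamma\ge0$ is a joint law of $(\Omega,A,B,Z)$, with $A,B\in\mathbb F_p^l$, such that:

1. $A$ and $B$ are independent given $\Omega$;
2. $Z$ and $B$ are independent given $(\Omega,A)$;
3. $U=A+B$ satisfies $0<\mathbb P[U=u]\le(1+\gamma)p^{-l}$ for all $u$, and $Z$ has law $F(\cdot|u)$ given $U=u$.

The splitting is **exact** if $\gamma=0$. One may think of $\Omega$ as the shape of Eve's posterior, $A$ as its location, and $B$ as her residual uncertainty. Define
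$$\imath_A=l+\log P(A|\Omega),\qquad \imath_B=l+\log P(B|\Omega).$$
For an exact splitting, $\imath_B$ is the information density between $U$ and $(\Omega,A)$. The variable $\imath_A$ measures how far the location is from uniform, and we call it the **asymmetry**.

Splittings are used only in the analysis. A splitting of $F$ also yields a splitting of any degraded version of $F$.

## III. A Seedless Wiretap Coding Scheme

### A. Preprocessing and Decoding Layers

To send $m$, Alice privately draws a uniform $r\in\mathbb F_p^b$ and gives $\phi(m,r)$ to the ECC. Bob runs the ECC decoder and applies $f$.

The maximal error probability is at most that of the ECC. For a uniform message, the same holds for the average error probability.

### B. Explicit Construction I

Let $J=\lceil k/b\rceil$ and regard $r$ as an element of $\mathbb F_{p^b}$. The **curve preprocessor** is
$$\phi(m,r)=\big(m+[\,r^{p+1},r^{2p+1},\dots,r^{Jp+1}]_k,\ r\big).$$
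It and its inverse each cost $O(J)$ field multiplications.

### C. Explicit Construction II

Fix $\delta\in(0,\tfrac12)$ and suppose $2\delta l\le b<l$. Put
$$t=\lceil 2/\delta\rceil,\qquad d=\lfloor \delta l/(8t)\rfloor .$$

**Lemma 2.** *There is $c_1=c_1(p,\delta)>0$ such that, for all large $l$, there are linear maps $L_s:\mathbb F_p^{l-d}\to\mathbb F_p^k$, efficiently computable from $s\in\mathbb F_p^d$, with the following properties.*

1. *Each $L_s$ is surjective when restricted to the first $k+d$ coordinates.*
2. *If $H_\infty(X)\ge k+d$ and $s$ is uniform, then $\mathbb E_s\mathrm{TV}(L_sX,\mathrm{unif})\le p^{-c_1l}$.*

*Proof.* See Appendix A. ∎

Write $u=(u_0,u_1,u_2)\in\mathbb F_p^d\times\mathbb F_p^{k+d}\times\mathbb F_{p^{b-2d}}$, and set $0^{-1}=0$. The **masked preprocessor** is defined by
$$s(u)=u_0+[u_2^{-1}]_d,\qquad f(u)=L_{s(u)}(u_1,u_2).$$

To encode $m$, use $d$ random symbols as $s$. Use the other $b-d$ to select a solution of $L_s(u_1,u_2)=m$, and set $u_0=s-[u_2^{-1}]_d$. This is an efficient bijection with an efficient inverse.

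### D. Discussion

The index $s$ travels inside the codeword, so the shape of Eve's posterior could depend on it. Lemma 2 says nothing about a source that depends on the index. The field inversion prevents such dependence.

## IV. Achievable Semantically Secure Rates

### A. Semantic Leakage Bounds

**Theorem 1.** *For the curve preprocessor, every splitting of every block channel, and all real $\tau_A,\tau_B$,*
$$\Delta\le2\gamma+\mathbb P[\imath_A>\tau_A]+\mathbb P[\imath_B>\tau_B]+pJ\,p^{(\tau_A+\tau_B-b)/2}.$$

Here the random symbols must pay for the sum of the information and the asymmetry. Our main result lets the same symbols pay for both.

**Theorem 2.** *For every $\delta\in(0,\frac12)$ there are $c>0$ and $l_0$, depending only on $p$ and $\delta$, with the following property. If $l\ge l_0$ and $2\delta l\le b<l$, then for the masked preprocessor and every splitting of every block channel,*
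$$\Delta\le2\gamma+2\,\mathbb P[\imath_A>b/2-\delta l]+2\,\mathbb P[\imath_B>b-\delta l]+p^{-cl}.$$

*Proof of Theorems 1 and 2.* See Appendix B. ∎

### B. Semantically Secure Rates

For $I_A,I_B\ge0$, define
$$\xi(I_A,I_B)=\min\{I_A+I_B,\ \max(I_B,2I_A)\}.$$
In particular, $\xi=I_B$ whenever $I_A\le I_B/2$.

**Corollary 1.** *Suppose that the block channels of an ECC scheme have splittings for which*
$$\gamma,\qquad\mathbb P[\imath_A>n(I_A+\eta)],\qquad\mathbb P[\imath_B>n(I_B+\eta)]$$
*vanish exponentially for every $\eta>0$. Then each rate $0<R_s<R_{\mathcal C}-\xi(I_A,I_B)$ is achieved with exceptional semantic security by one of the two preprocessors.*

*Proof.* Take $k=\lfloor nR_s\rfloor$, so that $b/n\to b_*=R_{\mathcal C}-R_s>\xi$.

If $b_*>I_A+I_B$, apply Theorem 1 with $\tau_A=n(I_A+\eta)$ and $\tau_B=n(I_B+\eta)$ for small $\eta$. Otherwise choose $\delta$ with $b_*-\delta R_{\mathcal C}>I_B$ and $b_*/2-\delta R_{\mathcal C}>I_A$, and apply Theorem 2. Lemma 1 completes the proof. ∎

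For affine codes on a memoryless channel, it is enough to split one channel use.

**Theorem 3.** *Let Eve's channel be memoryless with input $X\in\mathbb F_p^w$. Suppose that one use has an exact splitting, and put*
$$I_A=w-H(A|\Omega),\qquad I_B=w-H(B|\Omega).$$
*For every balanced affine ECC scheme, each rate $0<R_s<R_{\mathcal C}-\xi(I_A,I_B)$ is achieved with exceptional semantic security. Balance is unnecessary if $\mathbb E[\imath_A|X=x]$ and $\mathbb E[\imath_B|X=x]$ do not depend on $x$.*

*Proof.* See Appendix C. ∎

### C. Summary of Wiretap Coding Scheme

**Procedure 1.**

1. Split Eve's channel, or any channel of which hers is a degraded version.
2. Compute $\xi(I_A,I_B)$ and choose $R_s<R_{\mathcal C}-\xi$.
3. Use the curve preprocessor if $\xi=I_A+I_B$, and the masked preprocessor otherwise.

The resulting map depends only on $p$, $l$, $k$, and $\delta$. It never uses the generator matrix.

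## V. Applications I - Symmetric Channels

A channel is **symmetric** if its input group acts on its outputs so that $F(\cdot|u+a)$ is the image of $F(\cdot|u)$ under $a$. An affine code followed by a symmetric channel gives a symmetric block channel.

Examples include additive noise over $\mathbb F_p$ with arbitrary memory, input-independent erasures, and BPSK or Gray QPSK under any input-independent fading known to Eve. Let $\imath=l+\log P(U|Z)$ be the information density for uniform $U$.

**Theorem 4.** *Let $F$ be symmetric and let $\tau>0$. The curve preprocessor satisfies*
$$\Delta\le\mathbb P[\imath>b-\tau]+pJ\,p^{-\tau/2}.$$
*Every preprocessor with $b$ random symbols, even one designed for $F$, satisfies*
$$\Delta\ge\mathbb P[\imath>b+\tau]-p^{-\tau}.$$

*Proof.* See Appendix D. ∎

Thus, for integer $\tau<k/2$, the curve preprocessor matches any competitor after giving up $2\tau$ message symbols and adding $(pJ+1)p^{-\tau/2}$ to $\Delta$.

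**Corollary 2.** *Let Eve's channel be memoryless and symmetric with capacity $C_E$. For every affine ECC scheme, the curve preprocessor achieves each rate $0<R_s<R_{\mathcal C}-C_E$ with exceptional semantic security.*

*Proof.* Apply Theorem 3 to the splitting of Appendix D. It has $I_A=0$ and $I_B=C_E$, and its variables $\imath_A,\imath_B$ are independent of the input. ∎

If Bob's channel is also symmetric and Eve's is degraded from it, the secrecy capacity is $C_T-C_E$. Every capacity-achieving affine scheme then achieves it, with one codeword and no seed.

## VI. Applications II - AWGN and Fading

We use the real fast fading model of [1] with No-CSIT. The gains are i.i.d., independent of the input and the noise, and known to the respective receivers. AWGN is the case of constant gain.

### A. Lattice Codes

Let $\Lambda_0\subset\Lambda\subset\mathbb R^n$ be full-rank lattices, and let $\kappa:\Lambda\to\mathbb F_p^l$ be a surjective homomorphism with kernel $\Lambda_0$. Let $X\in\Lambda$ have probabilities proportional to $e^{-\|x\|^2/2P}$. The **lattice Gaussian code** encodes $u$ by drawing $X$ conditioned on $\kappa(X)=u$, as in [7].

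We call the scheme **flat** if $\mathbb P[\kappa(X)=u]\le(1+\gamma)p^{-l}$ for all $u$, with $\gamma$ exponentially small. An exponentially small flatness factor of $\Lambda_0$ at $\sqrt P$ is sufficient. This is a shaping condition and does not involve Eve's channel.

Eve observes $S_i$ and $Z_i=\sqrt{S_i/P}\,X_i+N_i$, where the $N_i$ are standard normal. Put
$$C_E=\tfrac12\mathbb E\log(1+S),\qquad C_E'=\tfrac12\mathbb E\log(1+1/S).$$

**Theorem 5.** *Suppose $\mathbb E[S^\theta+S^{-\theta}]<\infty$ for some $\theta>0$. For every flat lattice Gaussian scheme, each rate $0<R_s<R_{\mathcal C}-\xi(C_E',C_E)$ is achieved with exceptional semantic security. The loss $\xi(C'_E,C_E)$ equals $C_E$ whenever*
$$2\,\mathbb E\log S\ge\mathbb E\log(1+S).\tag{1}$$

*Proof.* See Appendix E. ∎

The proof shows that the asymmetry at SNR $S$ is the information at SNR $1/S$.

On the AWGN channel, (1) reads $S\ge(1+\sqrt5)/2$. For Rayleigh fading with mean $\mu$, we have $\mathbb E\ln S=\ln\mu-0.5772\ldots$ and $\mathbb E\ln(1+S)\le\ln(1+\mu)$. Hence $\mu\ge4$ suffices.

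### B. Binary Codes with PAM

In this subsection $p=2$. Identify $\mathbb F_2^w$ with $\{0,\dots,2^w-1\}$ through binary expansion. Gray labeling differs from this by a linear map, which can be absorbed into the code.

After rescaling, Eve observes $\sigma$ and $Z=X+\sigma N$, where $\sigma>0$ is i.i.d. across channel uses. Put
$$I_E=I(X\wedge Z|\sigma)\ \text{ for uniform }X,\qquad \ell=\mathbb E\log^+\sigma.$$
Let $h_2$ be the binary entropy function.

**Theorem 6.** *Suppose $w\ge11+3\ell$, and let*
$$\epsilon=\mathbb P\big[N^2>2^{\,w-11-3\ell}\big]\le\exp(-2^{\,w-12-3\ell}).$$
*For every balanced binary affine scheme, each rate*
$$0<R_s<R_{\mathcal C}-I_E-h_2(\epsilon)-w\epsilon$$
*is achieved with exceptional semantic security.*

The constants are not optimized, and the hypothesis requires very large constellations. It suffices for the following high-power result.

**Corollary 3.** *Let the noises have unit variance, and let the gains satisfy $\mathbb E|\log H_T|<\infty$ and $\mathbb E|\log H_E|<\infty$. For every $\eta>0$ there are $P_0$ and a PAM constellation of peak power at most $P_0$ with the following property.*

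*Let $I_T$ be Bob's mutual information for the uniform input. Every balanced binary affine scheme of rate at least $I_T-\eta$ is made exceptionally semantically secure at each positive rate below*
$$C_T(P)-C_E(P)-2\eta,\qquad P\ge P_0,$$
*where $C_T(P)$ and $C_E(P)$ are the point-to-point capacities at power $P$. Such affine schemes exist with vanishing average error probability.*

*Proof of Theorem 6 and Corollary 3.* See Appendix F. ∎

For stochastically degraded fading, $C_T(P)-C_E(P)$ is the secrecy capacity [18].

## VII. Future Work

We have not shown that the loss $I(X\wedge Z)$ suffices on every memoryless channel. A channel with no approximate translation structure may have no useful splitting. Condition (1) and the factor $2$ in $\max(I_B,2I_A)$ may also be improvable. The factor comes from the square-root threshold in Lemma B2.

## VIII. Conclusion

A fixed algebraic bijection can replace seeded hashing for every linear code on a symmetric channel. A second bijection does so at the same rate under moderate asymmetry. This is enough to cover flat lattice codes on AWGN and fading channels satisfying (1), and to come very close for balanced binary codes with large PAM constellations.

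## Appendix A. Linear Hashing: Proof of Lemma 2

Put
$$\theta=\frac{\delta}{48t},\quad N=\lceil1/\theta\rceil,\quad\nu=\lceil\theta l\rceil,\quad q=p^\nu,\quad h=p^{\lfloor(1-\theta)\nu\rfloor}.$$
Let $K=k+\nu$, $j=\lceil K/\log h\rceil$, and $r=j\nu-k$. For large $l$ we have $j\le2N$, $\nu\le r\le4\nu$, and $5\nu\le d$.

A source of min-entropy at least $K$ is a mixture of uniform distributions on sets of size $p^K$. It therefore suffices to treat $X$ uniform on such a set $\mathcal S$.

*Condensing.* Regard the input as a polynomial $g$ of degree less than $N$ over $\mathbb F_q$, and fix an irreducible polynomial $E$ of degree $N$. For $y\in\mathbb F_q$, let
$$\Gamma_y(g)=\big((g^{h^i}\bmod E)(y)\big)_{i=0}^{j-1}.$$
This map is $\mathbb F_p$-linear because $h$ is a power of $p$.

Theorem 3.3 of [13] states that every set of at most $h^j$ such polynomials satisfies
$$\sum_y|\Gamma_y(\mathcal S)|\ge\big(q-(N-1)(h-1)j\big)|\mathcal S|.$$
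The law of $\Gamma_y(X)$ is within $1-|\Gamma_y(\mathcal S)|/|\mathcal S|$ of the uniform law on some set of size $p^K$. The average of this distance over $y$ is at most $2N^2p^{-\theta\nu}$.

*Extracting.* Write the output as $(x',x'')\in\mathbb F_p^k\times\mathbb F_{p^r}$. For $z\in\mathbb F_{p^r}$, map it to
$$x'+[zx'',z^2x'',\dots,z^Nx'']_k.$$
A nontrivial character $\lambda$ of $\mathbb F_p^k$ pulls back to the character $(\lambda,\pi_\lambda(z))$, where $\pi_\lambda$ is a nonconstant polynomial of degree at most $N$. Such a polynomial takes each value at most $N$ times.

For a law $\mu$ of min-entropy at least $K$, Parseval's identity therefore gives
$$\mathbb E_z\sum_{\lambda\ne0}|\hat\mu(\lambda,\pi_\lambda(z))|^2\le Np^{-r}p^{k+r-K}=Np^{-\nu}.$$
By Cauchy–Schwarz, the average distance from uniform is at most $\sqrt{Np^{-\nu}}$.

*Conclusion.* Read $(y,z)$ from the first $\nu+r\le d$ symbols of $s$, and compose the two maps. The average error is at most $\varepsilon=2N^2p^{-\theta\nu}+\sqrt{Np^{-\nu}}$.

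Apply this bound to the source that is uniform on the first $k+d$ coordinates and zero elsewhere. A map that is not surjective there has error at least $1/2$, so at most a fraction $2\varepsilon$ of the maps fail property 1. Replace these by projection onto the first $k$ coordinates. The average error is now at most $3\varepsilon$, which is exponentially small. ∎

## Appendix B. Security: Proof of Theorems 1 and 2

For subprobability functions $\alpha,\beta$ on $\mathbb F_p^l$, define
$$D_m(\alpha,\beta)=\sum_a\alpha(a)\Big[|\beta|-p^k\beta\big(f^{-1}(m)-a\big)\Big]^+.$$
This is linear in $\alpha$, subadditive and positively homogeneous in $\beta$, and at most $|\alpha||\beta|$. Hence, for probability laws $\alpha,\beta$ and for $0\le\alpha'\le\alpha$, $0\le\beta'\le\beta$,
$$D_m(\alpha,\beta)\le D_m(\alpha',\beta')+(1-|\alpha'|)+(1-|\beta'|).\tag{2}$$

**Lemma B1.** *Every splitting satisfies $\Delta\le2\gamma+\max_m\mathbb E\,D_m(P_{A|\Omega},P_{B|\Omega})$.*

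*Proof.* Let $Q$ be the law of $(\Omega,A)$. Let $Q_m$ be the average, over $u\in f^{-1}(m)$, of its conditional laws given $U=u$. Properties 1 and 3 of a splitting give
$$\frac{dQ_m}{dQ}(\omega,a)\ge\frac{p^k}{1+\gamma}\,\mathbb P[f(a+B)=m\mid\Omega=\omega].$$
For $x\ge0$ we have $(1-x/(1+\gamma))^+\le\gamma+(1-x)^+$. Thus $\mathrm{TV}(Q_m,Q)\le\gamma+\mathbb E D_m$.

By property 2, the same bound holds for the distance from $P_m$ to the law of $Z$ in the splitting. That law is within $\gamma$ of $\bar P$, because $U$ is within $\gamma$ of uniform. ∎

Now fix $\Omega=\omega$, and let $\alpha,\beta$ be the conditional laws of $A,B$. Obtain $\alpha'$ by deleting the atoms of $\alpha$ larger than $p^{\tau_A-l}$, and obtain $\beta'$ likewise using $\tau_B$. The deleted masses average over $\omega$ to $\mathbb P[\imath_A>\tau_A]$ and $\mathbb P[\imath_B>\tau_B]$.

### Proof of Theorem 1

Let $\mu$ be uniform on $f^{-1}(m)$. Up to a phase, each nontrivial Fourier coefficient of $\mu$ is
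$$p^{-b}\sum_{r\in\mathbb F_{p^b}}\chi\Big(\sum_{j=0}^J\lambda_jr^{jp+1}\Big),$$
where $\chi$ is the canonical additive character and the $\lambda_j$ are not all zero.

Weil's bound [19, Thm. 5.38] states that the character sum of a polynomial of degree $e$ coprime to $p$ has modulus at most $(e-1)p^{b/2}$. So every nontrivial coefficient has modulus at most $\varepsilon=pJp^{-b/2}$.

Put $g(a)=p^k\beta'(f^{-1}(m)-a)$. By Parseval's identity,
$$p^{-l}\sum_a\big(g(a)-|\beta'|\big)^2=\sum_{\lambda\ne0}|\hat\mu(\lambda)|^2|\hat\beta'(\lambda)|^2\le\varepsilon^2p^l\sum_v\beta'(v)^2\le\varepsilon^2p^{\tau_B}.$$
Cauchy–Schwarz and $\alpha'\le p^{\tau_A-l}$ give $D_m(\alpha',\beta')\le\varepsilon p^{(\tau_A+\tau_B)/2}$. Combine this with (2) and Lemma B1. ∎

### A bilinear estimate

**Lemma B2.** *Let $\chi$ be a nontrivial additive character of $\mathbb F_Q$, and let $0<\varepsilon\le Q^{-1/t}$. Let $\pi$ be a probability law with $\pi\le\varepsilon Q^{-1/2}$. Let $\psi:\mathbb F_Q\to\mathbb C$ satisfy $\sum|\psi|\le1$ and $|\psi|\le\varepsilon$. Then*
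$$\Sigma:=\sum_x\pi(x)\Big|\sum_v\psi(v)\chi\big((x+v)^{-1}\big)\Big|\le3t\,\varepsilon^{1/(2t)}.$$

*Proof.* Jensen's inequality and expansion of the $2t$-th power give
$$\Sigma^{2t}\le\frac{\varepsilon}{\sqrt Q}\sum_{v_1,\dots,v_{2t}}\prod_i|\psi(v_i)|\ \Big|\sum_x\chi\Big(\sum_{i\le t}(x+v_i)^{-1}-\sum_{i>t}(x+v_i)^{-1}\Big)\Big|.$$

We use Weil's bound for rational functions [20]. If $c_1,\dots,c_j$ are nonzero, $y_1,\dots,y_j$ are distinct, and $j\ge1$, then the sum of $\chi(\sum_ic_i/(x+y_i))$ away from the poles has modulus at most $2j\sqrt Q$.

If some value occurs exactly once among the $v_i$, its pole survives. The inner sum then has modulus at most $4t\sqrt Q+2t\le6t\sqrt Q$.

Every other tuple has at most $t$ distinct values. There are at most $t^{2t}$ such equality patterns, and each has total weight at most $\varepsilon^t\le1/Q$. For these tuples we bound the inner sum by $Q$. Therefore $\Sigma^{2t}\le(6t+t^{2t})\varepsilon\le(3t)^{2t}\varepsilon$. ∎

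### Proof of Theorem 2

Take $\tau_A=b/2-\delta l$ and $\tau_B=b-\delta l$. If $|\alpha'|<1/2$ or $|\beta'|<1/2$, then $D_m(\alpha,\beta)\le1$ is at most twice the total deleted mass. Otherwise normalize $\alpha'$ and $\beta'$.

By (2) and Lemma B1, it remains to prove $D_m\le p^{-cl}$ for independent $A,B$ with
$$H_\infty(A)\ge k+b/2+\delta l-1,\qquad H_\infty(B)\ge k+\delta l-1.\tag{3}$$

Abbreviate $L_s(u_1,u_2)$ to $L_su$. Let $\epsilon_s^A$ and $\epsilon_s^B$ be the distances of $L_sA$ and $L_sB$ from uniform. Dropping $u_0$ costs at most $d$ symbols of min-entropy. Lemma 2 therefore bounds both $\mathbb E_s\epsilon_s^A$ and $\mathbb E_s\epsilon_s^B$ by $p^{-c_1l}$.

Define
$$g_s(a)=p^k\,\mathbb P[L_sB=m-L_sa],$$
$$e_s(a)=p^d\,\mathbb P[s(a+B)=s\mid L_sB=m-L_sa],$$
with $e_s(a)=1$ when the condition has probability zero. Summing over the possible values of $s(a+B)$ gives
$$p^k\,\mathbb P[f(a+B)=m]=\mathbb E_s[g_s(a)e_s(a)].$$
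Since $(1-xy)^+\le(1-x)^++(1-y)^+$ for $x,y\ge0$,
$$D_m\le\mathbb E_s\mathbb E_A(1-g_s(A))^++\mathbb E_s\mathbb E_A(1-e_s(A))^+.\tag{4}$$

*The first term.* The function $(1-g_s(a))^+$ lies in $[0,1]$ and depends only on $L_sa$. If $L_sa$ were uniform, its mean would be $\epsilon^B_s$, whatever the message $m$. Hence
$$\mathbb E_A(1-g_s(A))^+\le\epsilon_s^A+\epsilon_s^B.\tag{5}$$
This is the step in which one linear map removes both the information and the asymmetry.

*The second term.* Fix $s$. Call $y\in\mathbb F_p^k$ good if both $\mathbb P[L_sA=y]$ and $\mathbb P[L_sB=m-y]$ are at least $p^{-k}/2$. At most a fraction $2\epsilon_s^A+2\epsilon_s^B$ of the values are not good. So $L_sA$ fails to be good with probability at most $3\epsilon_s^A+2\epsilon_s^B$.

For a good $y$, let $A'$ be $A$ conditioned on $L_sA=y$, and let $B'$ be $B$ conditioned on $L_sB=m-y$. Each conditioning costs at most $k+1$ symbols of min-entropy.

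By property 1 of Lemma 2, exactly $p^{2d}$ points $u$ have prescribed values of $L_su$ and $u_2$. It follows from (3) that, for large $l$,
$$H_\infty(A_2')\ge b/2+\delta l-2d-2\ge\frac{b-2d}2+\frac{\delta l}2,$$
$$H_\infty(B_2')\ge\delta l-2d-2\ge\frac{\delta l}2.$$

Let $\chi_\lambda$ denote the characters of $\mathbb F_p^d$, and put $\psi_\lambda(v)=\mathbb E[\chi_\lambda(B_0')\mathbf 1\{B_2'=v\}]$. When $L_sa=y$, Fourier inversion gives
$$|e_s(a)-1|\le\sum_{\lambda\ne0}\Big|\sum_v\psi_\lambda(v)\,\chi_\lambda\big([(a_2+v)^{-1}]_d\big)\Big|.$$
For $\lambda\neq0$, the map $x\mapsto\chi_\lambda([x]_d)$ is a nontrivial additive character.

Apply Lemma B2 with $Q=p^{b-2d}$, $\varepsilon=p^{-\delta l/2}$, and $\pi$ the law of $A_2'$. The condition $\varepsilon\le Q^{-1/t}$ holds because $t\ge2/\delta$. We obtain
$$\mathbb E|e_s(A')-1|\le p^d\cdot3t\,p^{-\delta l/(4t)}\le3t\,p^{-d}.$$

Together with (4), (5), and the probability of a value that is not good, this gives $D_m\le7p^{-c_1l}+3t\,p^{-d}$. This is at most $p^{-cl}$ for suitable $c$ and $l_0$. ∎

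## Appendix C. Memoryless Channels: Proof of Theorem 3

Let $C$ be the image of $G$, and let $G^-$ be a linear left inverse of $G$. Draw $U$ uniformly and put $X^n=GU+x_0$. Given $X^n$, draw the tuples $(\Omega_i,A_i,B_i,Z_i)$ independently from the single-use splitting conditioned on $A_i+B_i=X_i$.

For fixed $\omega^n$, let $\alpha$ and $\beta$ be the products of the single-use laws $P_{A|\Omega=\omega_i}$ and $P_{B|\Omega=\omega_i}$. With respect to $P_\Omega^{\otimes n}$ and counting measure, the density of $(\Omega^n,A^n,B^n)$ is
$$p^{nw-l}\alpha(a)\beta(v)\,\mathbf 1\{a+v\in x_0+C\}.\tag{6}$$

Set
$$\tilde\Omega=(\Omega^n,A^n+C),\qquad\tilde A=G^-(A^n-x_0),\qquad\tilde B=G^-B^n.$$
Given $\tilde\Omega$, the density (6) is a product over two cosets of $C$, and $G^-$ is bijective on each coset. Moreover, $(\tilde\Omega,\tilde A)$ determines $(\Omega^n,A^n)$, and $\tilde A+\tilde B=U$. This is therefore an exact splitting of the block channel.

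Its asymmetry is
$$\imath_{\tilde A}=\sum_{i=1}^n\imath_{A_i}-\log V,\qquad V=p^{nw-l}\alpha(A^n+C).$$
By (6), a coset $\mathcal K$ has weight $p^{nw-l}\alpha(\mathcal K)\beta(x_0-\mathcal K)$. Summing over cosets gives $\mathbb E[1/V]\le1$. Markov's inequality then gives $\mathbb P[-\log V>\eta n]\le p^{-\eta n}$.

Given $X^n$, the variables $\imath_{A_i}$ are independent and at most $w$. Their laws come from a fixed finite family with finite means. By the Chernoff bound, their sum exceeds its conditional mean by $\eta n$ with exponentially small probability, uniformly in $X^n$.

Balance implies that this conditional mean is at most $n(I_A+\eta)$ except with exponentially small probability. Under the alternative hypothesis it equals $nI_A$ for every codeword.

The same argument applies to $\imath_{\tilde B}$. Corollary 1 completes the proof. ∎

## Appendix D. Symmetric Channels: Proof of Theorem 4

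Draw $B$ uniformly and draw $\Omega$ from $F(\cdot|B)$. Draw $A$ uniformly and independently, and put $Z=A\cdot\Omega$.

Given $U=u$ and $A=a$, the output $Z$ has law $F(\cdot|u)$. So this is an exact splitting in which $A$ is independent of $(U,Z)$. Since $(\Omega,A)$ and $(Z,A)$ determine each other,
$$P(B|\Omega)=P(U|Z,A)=P(U|Z).$$
Thus $\imath_A=0$ and $\imath_B=\imath$. Note also that $(\Omega,B)$ is independent of $U$. The upper bound is Theorem 1 with $\tau_A=0$ and $\tau_B=b-\tau$.

For the lower bound, let $M=f(U)$. Since $P(U|Z)\le P(M|Z)$,
$$\imath\le b+\log\frac{dP_M}{d\bar P}(Z).$$
For each $m$, the event $\{dP_m/d\bar P>p^\tau\}$ has probability at most $p^{-\tau}$ under $\bar P$. It therefore has probability at most $\Delta+p^{-\tau}$ under $P_m$. Average over $m$. ∎

## Appendix E. Lattice Codes: Proof of Theorem 5

*The splitting.* Let $X$ be the discrete Gaussian on $\Lambda$, and define
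$$a_i=\frac{\sqrt{S_iP}}{1+S_i}Z_i,\qquad v=X-a.$$
Given $S^n$, completing the square shows that $(a,v)$ has density proportional to
$$\prod_i\exp\Big(-\frac{(1+1/S_i)a_i^2}{2P}\Big)\exp\Big(-\frac{(1+S_i)v_i^2}{2P}\Big)\tag{7}$$
on the set $\{a+v\in\Lambda\}$.

Let $o$ be the representative of $a+\Lambda$ in a fixed fundamental domain. Put
$$\Omega=(S^n,o),\qquad A=\kappa(a-o),\qquad B=\kappa(v+o).$$
By (7), $a$ and $v$ are independent given $\Omega$. Eve's observation is equivalent to $(S^n,a)$, and $A+B=\kappa(X)=U$. By flatness, this is a splitting with exponentially small imbalance. It satisfies $\imath_B=l+\log P(U|S^n,Z^n)$.

*The information.* Condition all densities on $S^n$. Let $W$ be the channel density, and let $q$ be the density of independent centered normals with variances $1+S_i$. Then
$$p^{\imath_B}\le(1+\gamma)\,\frac{P(Z^n|U)}{W(Z^n|X)}\cdot\frac{W(Z^n|X)}{q(Z^n)}\cdot\frac{q(Z^n)}{P(Z^n)}.$$
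The first and third fractions have mean at most $1$. Each exceeds $p^{\eta n}$ with probability at most $p^{-\eta n}$.

With $\tilde Z_i=Z_i/\sqrt{1+S_i}$, the natural logarithm of the middle fraction is
$$\tfrac12\sum_i\ln(1+S_i)+\tfrac12\|\tilde Z\|^2-\tfrac12\|N^n\|^2.\tag{8}$$

By Poisson summation, no translate of $\Lambda$ has more Gaussian mass than $\Lambda$ itself. Hence $\mathbb Ee^{\langle y,X\rangle}\le e^{P\|y\|^2/2}$, and so $\mathbb E[e^{\langle y,\tilde Z\rangle}|S^n]\le e^{\|y\|^2/2}$. Averaging over a Gaussian vector $y$ with variance $\lambda\in(0,1)$ per coordinate gives
$$\mathbb Ee^{\lambda\|\tilde Z\|^2/2}\le(1-\lambda)^{-n/2}.$$
So $\|\tilde Z\|^2\le n(1+\eta)$ except with exponentially small probability.

The other two terms of (8) are i.i.d. sums with finite moment generating functions near zero, and they concentrate exponentially. Thus $\mathbb P[\imath_B>n(C_E+\eta)]$ vanishes exponentially for every $\eta>0$.

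*The asymmetry.* The law (7) is unchanged when $a$ and $v$ are exchanged and each $S_i$ is replaced by $1/S_i$. The cosets $a+\Lambda$ and $v+\Lambda$ determine each other, and the choice of representative only translates $A$ and $B$. So $\imath_A$ has the law that $\imath_B$ would have under SNR $1/S$. The preceding bound applies to it with $C_E'$ in place of $C_E$.

Corollary 1 now gives the stated rates. Finally, $C_E'=C_E-\frac12\mathbb E\log S$, so $2C_E'\le C_E$ is equivalent to (1). ∎

## Appendix F. PAM: Proof of Theorem 6 and Corollary 3

### Proof of Theorem 6

Let $K=2^{(w-11-3\ell)/2}\ge1$, and let $O$ indicate the event $|N|>K$. This event has probability $\epsilon$.

*The splitting.* If $O=1$, put $\Omega=(\sigma,*)$, $A=X$, and $B=0$.

If $O=0$, consider the integers within distance $K\sigma$ of $Z$. They include $X$. Let $j\in\{0,\dots,w-1\}$ be least such that they all lie in one block $[a,a+2^j)$ with $a\in2^j\mathbb Z$. If there is no such $j$, put $j=w$.

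Let $B$ consist of the low $j$ bits of $X$, and let $A$ be $X$ with those bits cleared. Then $X=A+B$ both in the integers and in $\mathbb F_2^w$. Put $\Omega=(\sigma,j,Z-A)$.

Translation by a multiple of $2^j$ preserves all the block partitions of levels at most $j$. Given $\sigma$, the density of $(j,Z-A,A,B)$ therefore does not depend on which of the $2^{w-j}$ admissible values $A$ takes. So, given $\Omega$, the variable $A$ is uniform on these values and independent of $B$.

When $O=0$, the pair $(\Omega,A)$ determines $Z$. When $O=1$, the variable $B$ is constant. The splitting is therefore exact.

*The information.* Since $O$ is independent of $(X,\sigma)$,
$$I_B=(1-\epsilon)I(X\wedge Z|\sigma,O=0)+\epsilon w\le I(X\wedge Z,O|\sigma)+\epsilon w\le I_E+h_2(\epsilon)+\epsilon w.$$

*The asymmetry.* We have $\imath_A=j$ when $O=0$, and $\imath_A=0$ otherwise. If $O=0$ and $j>i$, then $X$ is among the first or last $\lfloor2K\sigma\rfloor$ points of its block of length $2^i$. Hence
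$$I_A\le\mathbb E\sum_{i\ge0}\min(1,4K\sigma2^{-i})\le2+\mathbb E\log^+(4K\sigma)\le4+\log K+\ell.$$

Let $V$ be independent and uniform on $[-\frac12,\frac12]$. Then $H(X|Z,\sigma)=h(X+V|Z,\sigma)\le h(V-\sigma N|\sigma)$. The Gaussian maximum entropy bound gives
$$I_E\ge w-\tfrac12\mathbb E\log\big(2\pi e(\sigma^2+\tfrac1{12})\big)\ge w-3-\ell.\tag{9}$$
By the choice of $K$, we have $2I_A\le w-3-\ell\le I_E$. Thus $\xi(I_A,I_B)\le I_E+h_2(\epsilon)+\epsilon w$, and Theorem 3 applies. ∎

### Proof of Corollary 3

Use a centered constellation with spacing $\rho$, so that $\sigma_T=1/(\rho H_T)$ and $\sigma_E=1/(\rho H_E)$. The first inequality in (9) also gives a lower bound on $I_T$.

For Eve, compare the law of $Z$ with a density that is constant on $[0,2^w]$ and has Gaussian tails of variance $\sigma_E^2$. This gives
$$h(Z|\sigma_E)\le\mathbb E\log(2^w+\sqrt{2\pi}\,\sigma_E)+\tfrac{\log e}2\,\mathbb E\big[N^2\mathbf 1\{Z\notin[0,2^w]\}\big].$$
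For fixed $\rho$, dominated convergence shows that the right side is $w+o(1)$ as $w\to\infty$. Hence
$$\liminf_{w\to\infty}(I_T-I_E)\ge\mathbb E\log\frac{H_T}{H_E}-\tfrac12\mathbb E\log\Big(1+\frac{\rho^2H_T^2}{12}\Big).$$

The last term vanishes as $\rho\to0$. The excess loss in Theorem 6 vanishes as $w\to\infty$. Also $C_T(P)-C_E(P)\to\mathbb E\log(H_T/H_E)$ as $P\to\infty$. Choosing $\rho$, then $w$, then $P_0$ proves the security claim.

For existence, choose $G$ and $x_0$ uniformly at random. The codewords are then uniform and pairwise independent. At any rate below $I_T$, the usual random coding bound makes the expected average error probability vanish, and $G$ is injective with probability tending to one.

By Markov's inequality and a union bound over types, with probability tending to one no type occurs more than a polynomial factor above its expected frequency. Codes having all of these properties form a reliable balanced scheme. ∎
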